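# Reputation and Project Choice in Frictional Economies: A Short Proof of the Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of the main result of Pourbabaee (2024). In that model, an agent of unknown binary ability meets two types of projects at random, runs them at a common flow cost, and learns from conclusive breakthroughs. The result says that there is a unique continuously differentiable optimum, that it has a closed form, and that each type of project is either accepted above a reputation cutoff or never accepted. After a change of variables, the gain from prolonging an inferior match, measured against waiting for a superior one, is a sum of three monotone terms. This settles both cost regimes at once, without second derivatives or martingales. The proof also gives uniqueness among all bounded value functions, and the cutoff structure for any finite number of project types.

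## 1 Introduction

In a standard experimentation problem the payoff from quitting is given in advance, and the cutoff is found by solving one differential equation. Search frictions remove this convenience. An agent who quits goes back to waiting, so her exit payoff depends on how she would run every project that she might meet later.

Pourbabaee (2024) studies this feedback for an agent who is learning her own ability. Her reputation $\pi$ is the probability that she is able. She meets inferior $a$-projects and superior $b$-projects, and compares the value $v_q(\pi)$ of a match of type $q$ with the value $w(\pi)$ of being unmatched. The main result, Theorems 1 and 2 of that paper, identifies the unique $C^1$ solution. The agent accepts $b$-projects on an interval $(\beta,1]$. She accepts $a$-projects on an interval $(\alpha,1]$ if the flow cost is low, and never otherwise.

The original proof, the only one I know, deduces the shape of an unknown solution one property at a time. Stochastic dominance gives $v_a\le v_b$. Concavity shows that the acceptance set for $a$-projects is connected. A second-order condition at a hypothetical boundary point shows that this set is empty when the cost is high. A separate estimate gives superharmonicity, and a martingale argument gives optimality.

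I replace these steps with two observations. First, the fixed-point problem is a contraction, so uniqueness needs no information about shape and it suffices to exhibit one solution. Second, a solution can be built from the best project downward. Let $c$ be the flow cost and $r$ the discount rate. Add $c/r$ to every value and divide by $\pi$. In these units the gain from continuing is monotone at each stage of the construction, so one pasting lemma, used twice, produces both value functions. The key line is equation (3.8).

### 1.1 Organization of Results

Section 2 recalls the model. Section 3 constructs the solution and proves the two theorems, the second with uniqueness in the larger class of bounded functions. Section 4, which the theorems do not need, records convexity and the extension to finitely many project types. Section 5 concludes. The appendix contains the verification computation and the proof of the extension.

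### 1.2 Related Literature

The model, the two theorems in the $C^1$ class and the closed forms are due to Pourbabaee (2024). So is the comparison of $v_a$ with a multiple of $v_b$. The quantity in (3.8), multiplied by $\lambda_a\pi$, appears in the appendix of that paper, where it is shown to be concave above $\beta$. What I add is that it becomes monotone once divided by $\pi$, and that this makes the other shape arguments unnecessary.

The tools are classical. Powers of the odds ratio solve the exponential bandit equation in Keller, Rady and Cripps (2005). Dividing the exit payoff by a homogeneous solution is the device of Beibel and Lerche (1997) and Dayanik and Karatzas (2003), and my verification lemma is a first-order version of it. The contraction argument is that of discounted dynamic programming (Blackwell, 1965). Equation (3.5) is a reservation equation in the manner of McCall (1970). Admitting opportunities in decreasing order of quality parallels the prey algorithm of foraging theory (Stephens and Krebs, 1986). No result from these works is assumed below.

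## 2 Model

### 2.1 Agent and Projects

**Agent.** The agent discounts at rate $r>0$. Her ability $\theta\in\{L,H\}$ is fixed and unknown, and her reputation $\pi$ is the posterior probability that $\theta=H$.

**Meetings.** While unmatched, she meets projects of type $q\in\{a,b\}$ at rate $k_q>0$. In the notation of the source, $k_q=\kappa\varphi_q$. She runs at most one project at a time, pays the flow cost $c$ while doing so, and may quit at any moment.

**Output and reputation.** A $q$-match has a breakthrough at time $\sigma$, which is exponential with rate $\lambda_q$ if $\theta=H$ and infinite if $\theta=L$. A breakthrough pays one, ends the match and moves the reputation to one. Until then, Bayes' rule makes the odds $(1-\pi_t)/\pi_t$ grow by the factor $e^{\lambda_qt}$. Throughout,
$$0<c<\lambda_a<\lambda_b .$$

### 2.2 Value Functions and Matching Sets

An *optimal tuple* $\langle w,v,\mathcal M\rangle$ satisfies, for all $\pi\in[0,1]$ and both $q$,
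$$rw(\pi)=\sum_{q:\,\pi\in\mathcal M_q}k_q\big(v_q(\pi)-w(\pi)\big),\tag{2.1}$$
$$v_q(\pi)=\sup_\tau \mathsf E\Big[e^{-r\sigma}\mathbf 1_{\{\sigma\le\tau\}}-c\int_0^{\sigma\wedge\tau}e^{-rs}\,ds+e^{-r(\sigma\wedge\tau)}w(\pi_{\sigma\wedge\tau})\Big],\tag{2.2}$$
$$\mathcal M_q=\{\pi: v_q(\pi)>w(\pi)\}.\tag{2.3}$$
Here $\tau$ ranges over stopping times of the history of the match, and $e^{-\infty}=0$. The Bellman equation associated with (2.2) is
$$rv_q=\max\{rw,\ \mathcal L_qv_q-c\},\qquad \mathcal L_qu:=\lambda_q\pi\big(1+w(1)-u-(1-\pi)u'\big).\tag{2.4}$$
It contains the *majorant* property $v_q\ge w$ and the *superharmonic* property $\mathcal L_qv_q-rv_q-c\le0$.

Equation (2.2) also gives $v_q\ge w$, by taking $\tau=0$. Whenever $v_q\ge w$ and $\mathcal M$ is defined by (2.3), equation (2.1) is equivalent to
$$(r+k_a+k_b)\,w=k_av_a+k_bv_b.\tag{2.5}$$

The *low cost regime* is defined by
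$$\lambda_a-c>\frac{k_b(\lambda_b-c)}{r+k_b+\lambda_b},\tag{2.6}$$
and the *high cost regime* is its complement. I write $\rho:=k_b/(r+k_b)$.

## 3 Optimum in Odds Coordinates

### 3.1 Change of Variables

For $\pi\in(0,1]$ and a function $u$, define the odds $x$ and the *transform* $U$ by
$$x=\frac{1-\pi}{\pi}\in[0,\infty),\qquad U(x)=\frac{u(\pi)+c/r}{\pi}.$$
The transforms of $w$ and $v_q$ are $W$ and $V_q$. The transform preserves order and convex combinations, and it sends the zero function to
$$Z(x)=\frac cr(1+x).$$

Put $p_q=1+r/\lambda_q$, so that $p_a>p_b>1$. Given a constant $K$, define the *gain from continuing*
$$\mathcal G_qU(x):=K+xU'(x)-p_qU(x).$$
Differentiating $u=\pi U-c/r$ gives $u+(1-\pi)u'=U-xU'-c/r$. Hence, if $K=1+W(0)=1+w(1)+c/r$, then
$$\mathcal L_qu-ru-c=\lambda_q\pi\,\mathcal G_qU .$$
For this $K$, the Bellman equation (2.4) on $(0,1]$ is therefore equivalent to
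$$V_q\ge W,\qquad \mathcal G_qV_q\le0,\qquad \mathcal G_qV_q=0\ \text{ wherever } V_q>W.\tag{3.1}$$
At $x=0$, condition (3.1) says
$$V_q(0)=\max\{W(0),\,K/p_q\}.\tag{3.2}$$

For any $K$, the operator $\mathcal G_q$ commutes with convex combinations and satisfies two identities:
$$\mathcal G_aU=\mathcal G_bU-(p_a-p_b)U,\tag{3.3}$$
$$\widehat U'(x)=x^{-p_q-1}\,\mathcal G_qU(x),\quad\text{where } \widehat U(x):=x^{-p_q}\big(U(x)-K/p_q\big),\ x>0.\tag{3.4}$$
The type $q$ is fixed whenever a hat is used.

### 3.2 Construction

The first lemma finds the number that will turn out to be $w(1)$.

**Lemma 1 (Highest reputation).** *The equation*
$$r\omega=\sum_q k_q\,\frac{(\lambda_q-c-r\omega)^+}{r+\lambda_q}\tag{3.5}$$
*has a unique root $\omega$, and $\omega>0$. Moreover, $r\omega<\lambda_a-c$ exactly in the low cost regime.*

*Proof.* The left side minus the right side is continuous, strictly increasing, negative at zero and unbounded above. Its value at $(\lambda_a-c)/r$ is $\lambda_a-c-k_b(\lambda_b-\lambda_a)/(r+\lambda_b)$, which is positive exactly when (2.6) holds. ∎

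In this subsection, fix $K=1+\omega+c/r$. Then
$$\frac K{p_q}-(K-1)=\frac{\lambda_q-c-r\omega}{r+\lambda_q}.\tag{3.6}$$

The next lemma treats a given exit payoff whose gain from continuing is monotone.

**Lemma 2 (Pasting).** *Fix $q$. Let $F\in C^1[0,\infty)$ be nondecreasing, with $\mathcal G_qF$ strictly decreasing and somewhere negative. Set $x_q=\min\{x\ge0:\mathcal G_qF(x)\le0\}$ and*
$$V(x)=\begin{cases}K/p_q+\big(F(x_q)-K/p_q\big)(x/x_q)^{p_q},& x<x_q,\\ F(x),&x\ge x_q.\end{cases}\tag{3.7}$$
*Then:*

*(i) $V$ is $C^1$ and nondecreasing, and $\mathcal G_qV=\min\{\mathcal G_qF,0\}$.*

*(ii) $V>F$ on $[0,x_q)$.*

*(iii) $V\le U$ for every $C^1$ function $U$ with $U\ge F$ and $\mathcal G_qU\le0$.*

*Proof.* If $x_q=0$, then $V=F$ and all claims are immediate. Let $x_q>0$.

The first branch of (3.7) solves $\mathcal G_qV=0$, while $\mathcal G_qF$ changes sign from positive to negative at $x_q$. At $x_q$ the two branches thus have the same value and the same gain, hence the same slope. On $[0,x_q]$ we have $V'(x)=F'(x_q)(x/x_q)^{p_q-1}\ge0$. This proves (i).

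By (3.4), on $(0,x_q]$ the function $\widehat F$ is strictly increasing, $\widehat V$ is constant and $\widehat U$ is nonincreasing. Since $\widehat F=\widehat V\le\widehat U$ at $x_q$, we get $F<V\le U$ on $(0,x_q)$. At zero, these inequalities restate $\mathcal G_qF(0)>\mathcal G_qV(0)=0\ge\mathcal G_qU(0)$. On $[x_q,\infty)$ we have $V=F\le U$. ∎

**Proposition 1 (Existence).** *There is a tuple $\langle w^*,v^*,\mathcal M^*\rangle$ with $C^1[0,1]$ value functions that satisfies (2.1), (2.3) and (2.4). It has $w^*(1)=\omega$, $\mathcal M_b^*=(\beta,1]$ and $\mathcal M_a^*=(\alpha,1]$, where*
$$\beta=\frac{c}{\lambda_b(1+\omega)}<\alpha\le1,$$
*and $\alpha<1$ exactly in the low cost regime.*

*Proof.* **Step 1: the $b$-project, with exit payoff zero.** The function
$$\mathcal G_bZ(x)=1+\omega-\frac{c(1+x)}{\lambda_b}$$
is strictly decreasing and positive at zero. It vanishes at the odds $x_b$ of $\beta$. Let $V_b$ be the function that Lemma 2 builds from $Z$ for $q=b$.

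**Step 2: the $a$-project, with exit payoff $\rho v_b$.** This payoff is the value of waiting for a $b$-project. Its transform $F=(1-\rho)Z+\rho V_b$ is $C^1$, positive and nondecreasing. By (3.3) and Lemma 2(i),
$$\boxed{\ \mathcal G_aF=(1-\rho)\,\mathcal G_bZ+\rho\min\{\mathcal G_bZ,0\}-(p_a-p_b)F.\ }\tag{3.8}$$
The first term is strictly decreasing, and the other two, with their signs, are nonincreasing. At $x_b$ the sum is $-(p_a-p_b)F(x_b)<0$. So Lemma 2 applies to $F$ for $q=a$. It gives a function $V_a$ and a cutoff $x_a\in[0,x_b)$. Let $\alpha=1/(1+x_a)$.

Since $V_b\ge F>0$, identity (3.3) gives $\mathcal G_aV_b\le\mathcal G_bV_b\le0$. Lemma 2(iii) then yields
$$Z\le F\le V_a\le V_b .$$

**Step 3: the true exit payoff.** With $\eta=k_a/(r+k_a+k_b)$, define
$$W=(1-\eta)F+\eta V_a=\frac{rZ+k_aV_a+k_bV_b}{r+k_a+k_b}.\tag{3.9}$$
This is the transform of (2.5). The ordering in Step 2 gives
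$$V_a-W=(1-\eta)(V_a-F),\qquad (1-\eta)(1-\rho)(V_b-Z)\le V_b-W\le V_b-Z .$$
Thus, for both $q$, we have $V_q>W$ on $[0,x_q)$ and $V_q=W$ elsewhere. Together with Lemma 2(i), this proves (3.1).

**Step 4: consistency of $K$.** By (3.2) and (3.9), $z=W(0)$ solves
$$rz=c+\sum_qk_q\,(K/p_q-z)^+ .$$
By (3.5) and (3.6), so does $z=K-1$. The left side is strictly increasing and the right side is nonincreasing, so $K=1+W(0)$. Now (3.2) and (3.6) show that $x_a>0$ if and only if $\lambda_a-c>r\omega$. By Lemma 1, this is the low cost regime.

Undo the transform to obtain $w^*,v_a^*,v_b^*$ on $(0,1]$. Since $K=1+W(0)$, they satisfy (2.4) there, and $w^*(1)=\omega$. All three vanish on $(0,\beta]$, so they extend by zero to $C^1[0,1]$. Equations (2.4) and (2.5) then also hold at $\pi=0$. ∎

### 3.3 Uniqueness and Verification

Neither of the two remaining lemmas uses the shape of the solution.

**Lemma 3 (Verification).** *If $w,v_q\in C^1[0,1]$ satisfy (2.4), then they satisfy (2.2). The supremum is attained by quitting as soon as $v_q(\pi_t)=w(\pi_t)$.*

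A stopping rule amounts to a deadline, and the payoff of a deadline is an increasing affine function of $\widehat W$ at the terminal odds. Appendix A.1 gives the computation.

**Lemma 4 (Contraction).** *There is at most one optimal tuple with bounded $w$.*

*Proof.* Take two such tuples and let $d=\sup|w-\tilde w|$. The exit payoff enters (2.2) once, with a discount factor of at most one. Hence $|v_q-\tilde v_q|\le d$. By (2.5), $(r+k_a+k_b)d\le(k_a+k_b)d$, so $d=0$. Equations (2.2) and (2.3) then determine $v$ and $\mathcal M$. ∎

To state the closed forms, define for $s\in(0,1)$ and $\gamma\in\mathbb R$
$$\Phi_q(\pi;s,\gamma)=-\frac cr+\frac{\lambda_q}{r+\lambda_q}\Big(1+\omega+\frac cr\Big)\pi+\gamma\Big(\frac{1-\pi}{1-s}\Big)^{1+r/\lambda_q}\Big(\frac\pi s\Big)^{-r/\lambda_q}.$$

**Theorem 1 (Uniqueness and closed form).** *In the model of Section 2, $\langle w^*,v^*,\mathcal M^*\rangle$ is the only tuple with $C^1[0,1]$ value functions that satisfies (2.1), (2.3) and (2.4), including the majorant and superharmonic properties. The function $w^*$ is given by (2.5), $w^*(1)=\omega$, and:*

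*(i) In both regimes, $\mathcal M_b^*=(\beta,1]$ with $\beta=c/\big(\lambda_b(1+w^*(1))\big)$. The function $v_b^*$ vanishes on $[0,\beta]$ and equals $\Phi_b(\cdot\,;\beta,\gamma_b)$ on $(\beta,1]$, where*
$$\gamma_b=\frac cr-\frac{\lambda_b}{r+\lambda_b}\Big(1+\omega+\frac cr\Big)\beta .$$

*(ii) In the high cost regime, $\mathcal M_a^*=\emptyset$ and $v_a^*=\rho v_b^*$.*

*(iii) In the low cost regime, $\mathcal M_a^*=(\alpha,1]$ with $\beta<\alpha<1$. The function $v_a^*$ equals $\rho v_b^*$ on $[0,\alpha]$ and $\Phi_a(\cdot\,;\alpha,\gamma)$ on $(\alpha,1]$. Here $(\alpha,\gamma)$ is the only pair in $(0,1)\times\mathbb R$ for which $\Phi_a(\cdot\,;\alpha,\gamma)$ and $\rho v_b^*$ have the same value and the same slope at $\alpha$.*

*Proof.* Proposition 1 gives existence and the matching sets. Every $C^1$ solution is a bounded optimal tuple by Lemma 3, so Lemma 4 gives uniqueness.

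With $K=1+\omega+c/r$, the transform of $\Phi_q(\cdot\,;s,\gamma)$ is $K/p_q+(\gamma/s)(x/y)^{p_q}$, where $y=(1-s)/s$. The formulas are therefore (3.7) in the original units, and Lemma 2(i) gives the matching of value and slope at $\alpha$.

Conversely, suppose that $(s,\gamma)$ satisfies these two matching conditions. The transform of $\Phi_a$ has zero gain, so $\mathcal G_aF(y)=0$. Strict monotonicity of (3.8) forces $y=x_a$, and matching the values then determines $\gamma$. ∎

**Theorem 2 (Unique optimum).** *In the model of Section 2, $\langle w^*,v^*,\mathcal M^*\rangle$ satisfies (2.1)–(2.3). It is the only such tuple with bounded value functions, and in particular the only one with $C^1[0,1]$ value functions. In a $q$-match it is optimal to quit as soon as the reputation is outside $\mathcal M_q^*$.*

*Proof.* Combine Proposition 1 with Lemmas 3 and 4. ∎

## 4 Qualitative Properties

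The construction also gives the shape of the value functions.

**Corollary 1 (Convexity).** *The functions $w^*$, $v_a^*$ and $v_b^*$ are convex and nondecreasing.*

*Proof.* If $F$ in Lemma 2 is convex, then $V'$ is continuous and nondecreasing, so $V$ is convex. Starting from the affine function $Z$, it follows that $V_b$, $F$, $V_a$ and $W$ are convex. Each is a supremum of functions $A+Bx$, and these are the transforms of the affine functions $A\pi+B(1-\pi)-c/r$. So the value functions are convex. They are nonnegative and vanish on $[0,\beta]$, hence they are nondecreasing. ∎

Step 2 of the construction can be repeated for further project types.

**Proposition 2 (Many types).** *Consider the model of Section 2 with $n$ project types, meeting rates $k_j>0$ and success rates $\lambda_1>\dots>\lambda_n>c>0$. There is a unique bounded optimal tuple, and its value functions are $C^1$. Its matching sets are $\mathcal M_j=(\alpha_j,1]$, where $0<\alpha_1\le\dots\le\alpha_n\le1$. The set $\mathcal M_j$ is nonempty exactly when $\lambda_j-c>r\omega$, where $\omega$ solves (3.5) with the sum taken over all $n$ types.*

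The proof is in Appendix A.2.

## 5 Concluding Remarks

Once $w(1)$ is known, the feedback between the outside option and the matching values can be unwound in order of quality. Each project needs to be compared only with the option of waiting for a better one. In odds coordinates that comparison is monotone, which gives the cutoffs and superharmonicity together. The argument uses conclusive breakthroughs and a common flow cost. It does not address the no-learning benchmark or the economy with reputational externality, which Pourbabaee (2024) treats separately.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Drop the index $q$, and let $K=1+W(0)$, so that (3.1) holds.

Given a stopping time $\tau$, let $t\in[0,\infty]$ be its value on the history with no breakthrough. Every history agrees with that one before $\sigma$, so $\tau\wedge\sigma=t\wedge\sigma$. Hence $\tau$ has the same payoff $J(t)$ as the deadline $t$.

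Let $\bar\pi_t$ be the reputation after an unsuccessful spell of length $t$. Evaluating the cost integral in (2.2) gives
$$J(t)+\frac cr=K\,\mathsf E[e^{-r\sigma};\sigma\le t]+e^{-rt}\,\mathsf P(\sigma>t)\Big(w(\bar\pi_t)+\frac cr\Big).$$
Bayes' rule gives $\mathsf P(\sigma>t)\,\bar\pi_t=\pi e^{-\lambda t}$. Thus, for $\pi>0$,
$$\frac{J(t)+c/r}{\pi}=\big(1-e^{-(r+\lambda)t}\big)\frac Kp+e^{-(r+\lambda)t}\,W(xe^{\lambda t}),\tag{A.1}$$
where the last term is zero if $t=\infty$.

Suppose $0<\pi<1$. Since $v$ and $w$ are bounded, $V$ and $W$ grow at most linearly. As $p>1$, both $\widehat V$ and $\widehat W$ extend continuously to $\infty$ with value zero. With $y=xe^{\lambda t}\in[x,\infty]$, the right side of (A.1) is $K/p+x^p\,\widehat W(y)$. By (3.1) and (3.4),
$$\widehat W(y)\le\widehat V(y)\le\widehat V(x).$$
Both inequalities are equalities at the first $y\in[x,\infty]$ where $\widehat V=\widehat W$, because $\widehat V'=0$ before that point. The maximum of (A.1) is therefore $K/p+x^p\,\widehat V(x)=V(x)$. That is, $\max_tJ(t)=v(\pi)$, and the stated rule attains it.

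If $\pi=1$, the maximum of (A.1) is $\max\{W(0),K/p\}$, which equals $V(0)$ by (3.2). If $\pi=0$, then $J(t)=e^{-rt}w(0)-(1-e^{-rt})c/r$. Its maximum is $\max\{w(0),-c/r\}$, which equals $v(0)$ by (2.4). At either endpoint, $t=0$ is optimal if $v=w$, and $t=\infty$ is optimal otherwise. ∎

### A.2 Proof of Proposition 2

As in Lemma 1, equation (3.5) has a unique root $\omega>0$. Put $K=1+\omega+c/r$, $F_1=Z$ and $m_j=r+\sum_{i<j}k_i$. Given $F_j$, let Lemma 2 produce $V_j$ and $x_j$, and set
$$F_{j+1}=\frac{m_jF_j+k_jV_j}{m_{j+1}} .$$

The lemma applies to $F_1$ by Step 1 of Proposition 1. If it applies to $F_j\ge Z$ and $j<n$, then $F_{j+1}\ge F_j$ is $C^1$, positive and nondecreasing, and
$$\mathcal G_{j+1}F_{j+1}=\frac{m_j\,\mathcal G_jF_j+k_j\min\{\mathcal G_jF_j,0\}}{m_{j+1}}-(p_{j+1}-p_j)F_{j+1}.$$
This is strictly decreasing and negative at $x_j$. So the lemma applies again, and $x_{j+1}\le x_j$. Also $V_j\ge F_{j+1}$ and $\mathcal G_{j+1}V_j\le\mathcal G_jV_j\le0$, so Lemma 2(iii) gives $V_{j+1}\le V_j$.

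Let $W=F_{n+1}$. For each $j$, telescoping gives
$$m_{n+1}W=m_jF_j+\sum_{i\ge j}k_iV_i .$$
The case $j=1$ is the transform of the $n$-type version of (2.5). For $i\ge j$ we have $F_j\le F_i\le V_i\le V_j$. Hence $F_j\le W\le V_j$, with $W<V_j$ exactly where $F_j<V_j$, which is on $[0,x_j)$. With Lemma 2(i), this proves (3.1) for every type.

Step 4 of Proposition 1 now applies unchanged. It gives $K=1+W(0)$, shows that $x_j>0$ exactly when $\lambda_j-c>r\omega$, and yields $C^1[0,1]$ solutions of (2.4). Set $\alpha_j=1/(1+x_j)$. Lemma 3 gives optimality, and the proof of Lemma 4, with $\sum_jk_j$ in place of $k_a+k_b$, gives uniqueness. ∎
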